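# Aggregated State Values Reduce Reinforcement Learning to Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that episodic reinforcement learning reduces to supervised regression whenever a known partition of the states into $M$ cells approximately represents the optimal state value function. The optimal state-action values may belong to an arbitrary class $\mathcal F$. Given an online regression oracle for $\mathcal F$ with square-loss regret $\mathcal R$, our algorithm runs in polynomial time and incurs regret $\tilde O\big(A\sqrt{H^7M^3(\mathcal R+M)K}\big)+O(\sqrt A\,\epsilon HK)$. Here $A$ is the number of actions, $H$ the horizon, $K$ the number of episodes, and $\epsilon$ the representation error. An ordinary least-squares oracle suffices for a polynomial sample complexity. We assume no Bellman completeness, eluder dimension, coverage, latent Markov structure or simulator. To our knowledge, these are the first oracle-efficient guarantees for general function classes that hold under conditions on the optimal value functions alone.

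## 1 Introduction

An aggregated representation divides a problem into cells and stores one value per cell. Dong, Van Roy and Zhou [6] showed that if the optimal state-action value function $Q^*$ varies by at most $\epsilon$ within each of $M$ cells, then optimistic Q-learning has regret $\tilde O(\sqrt{H^5MK}+\epsilon HK)$, whatever the transition probabilities. The price of this generality is that the cells must be fine enough to determine what to do. The learned policy is a lookup table.

We show that the table is needed for much less. It suffices that the cells determine how good a state is, as measured by the optimal state value function $V^*$. The choice of action can depend on every detail of the state, and can be left to a regression method whose class contains $Q^*$. The resulting regret depends on the number of episodes and on the regression method just as in the reduction of Foster and Rakhlin [11] for contextual bandits.

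Some condition beyond $Q^*\in\mathcal F$ is necessary, since learning can otherwise take exponentially many episodes [21], even for linear classes [28]. Earlier efficient algorithms obtain this condition from the environment:

- Wang, Salakhutdinov and Yang [27] require closure under Bellman backups and a small eluder dimension.
- Misra et al. [23] require a small latent Markov model.
- Mhammedi, Foster and Rakhlin [22] require resets and a coverability condition.
- Recent polynomial-time algorithms for linear classes require Bellman completeness [8], or deterministic dynamics with linear values for all policies [20].

The closest result that restricts only optimal values is due to Du et al. [7], who prove sample efficiency when $Q^*$ and $V^*$ are both linear. That problem has no polynomial-time algorithm unless NP = RP [19]. Our theorem gives one when the features of $V^*$ are indicators of cells, and it does not need $Q^*$ to be linear. When the relevant cells are hidden, there are cryptographic barriers to reducing reward-free exploration to regression [13].

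A second concern is the loss that persists when the representation is inexact. Errors that compound across stages typically cost $O(\epsilon H)$ per period, while the methods studied in [6, 25] lose $O(\epsilon)$. Our loss is $O(\sqrt A\,\epsilon)$ per period. It does not grow with $H$, $M$ or the complexity of $\mathcal F$, and it matches the loss in [11] for a single stage.

The main obstacle is that regression is not monotone: raising some labels can lower the fit elsewhere. Optimistic labels therefore need not produce optimistic estimates. Averaging is monotone [15], and the analysis in [6] depends on this. We restore monotonicity by forecasting a probability distribution over the next cell. The forecast may be a poor model of the dynamics, but we make it accurate in the one unknown direction defined by $V^*$.

Several of our tools come from earlier work. Pairing an optimistic table of state values with a bandit learner at each entry is the idea of V-learning [4]. Our update schedule is from [18, 29], and our action rule is from [1, 11]. The forecasts draw on defensive forecasting [26], the online Newton step [16] and multicalibration [12, 14, 17]. Related uses of models and calibration for value estimation appear in [9, 24]. What we add is the use of calibrated forecasts to carry optimism through an arbitrary regression method, and a way of anchoring them that yields the $\sqrt K$ rate.

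## 2 Problem Formulation

The environment has a finite state space $\mathcal S$ of arbitrary size and a set $\mathcal A$ of $A$ actions. Every episode starts at a fixed state $s_1$ and lasts $H$ stages. At stage $h$ the agent observes $s_h$ and takes an action $a_h$. It then observes a reward $r_h\in[0,1]$ and a state $s_{h+1}$, whose joint law is unknown and depends on $(h,s_h,a_h)$.

Policies may be randomized. We write $V_h^\pi$ for the value function of policy $\pi$, and $V_h^*,Q_h^*$ for the optimal value functions, so that
$$Q_h^*(s,a)=\mathbb E[r_h+V_{h+1}^*(s_{h+1})\mid s_h=s,a_h=a],\qquad V_h^*(s)=\max_aQ_h^*(s,a),$$
with $V^*_{H+1}=0$. If the agent follows $\pi_k$ in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big).$$

The agent is given maps $\phi_h:\mathcal S\to[M]$, whose values we call cells, and a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H]$. We set $\phi_{H+1}\equiv1$.

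**Definition 1.** The pair $(\phi,\mathcal F)$ is an *$\epsilon$-error representation* if there are functions $f_h^*\in\mathcal F$ and tables $v_h^*\in[0,H]^M$, with $v^*_{H+1}=0$, such that $|V_1^*(s_1)-v_1^*(\phi_1(s_1))|\le\epsilon$ and, for all $h,s,a$,
$$|Q_h^*(s,a)-f_h^*(s,a)|\le\epsilon,\tag{1}$$
$$\Big|\mathbb E\big[V_{h+1}^*(s_{h+1})\,\big|\,s_h=s,\ a_h=a,\ \phi_{h+1}(s_{h+1})=m\big]-v_{h+1}^*(m)\Big|\le\epsilon.\tag{2}$$
Condition (2) is required for each cell $m$ that has positive probability.

If $V_h^*$ varies by at most $\epsilon$ within each cell, then (2) holds with no further condition on the transitions. The cells need not evolve in a Markov manner, and a state may record the entire history. For example, a state may be a partial solution to a problem, and its cell may be a checker's verdict. The verdict must determine the best attainable score, but the agent is told neither this score nor how to attain it.

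The averaged form of (2) also admits random contexts. For a seller facing independent customers with high-dimensional attributes, the remaining inventory is a valid cell. A stochastic contextual bandit is the case $H=2$, $M=1$.

The agent accesses $\mathcal F$ only through an oracle.

**Definition 2.** An *online regression oracle with regret $\mathcal R$* is a deterministic rule that, given a range $Y\ge1$ and past labeled examples, predicts a number in $[0,1]$ at any state-action pair. For every sequence of at most $K$ examples $(s_i,a_i,\ell_i)$ with $|\ell_i|\le Y$, its successive predictions $\hat\ell_i$ satisfy
$$\sum_i(\hat\ell_i-\ell_i)^2-\sum_i\big(f(s_i,a_i)/H-\ell_i\big)^2\le Y^2\mathcal R\qquad\text{for all }f\in\mathcal F.$$

This is the oracle of [11] with the range of the labels made explicit. Requiring predictions in $[0,1]$ costs nothing. One can clip a prediction and discard the example whenever the raw prediction and the label lie beyond the same end of $[0,1]$. On discarded examples the clipped prediction is at least as good as every $f/H$, and on the others clipping does not increase the loss.

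## 3 Algorithm

We now describe Aggregated Values with Forecasts (AVF). In this section and in the proofs of Theorems 1 and 2, all rewards, values and members of $\mathcal F$ are divided by $H$. Values then lie in $[0,1]$, and the representation error is $\zeta=\epsilon/H$.

We encode a reward $r$ and a next cell $m'$ as the *outcome*
$$y=(r,\mathbf e_{m'})\in\mathcal Y=[0,1]\times\{\text{probability vectors on }[M]\},$$
with coordinates $j=0,\dots,M$. For a table $v$ and $w=(1,v)$, the usual target $r+v(m')$ equals $w\cdot y$. A *forecast* is a point of $\mathcal Y$.

Forecasts are controlled by a parameter $u=(W,c,\lambda)$ in the convex set
$$\mathcal U=\big\{W\in[-1,1]^{(M+1)\times(M+1)}:W=W^\top\succeq0\big\}\times[0,1]^{M+1}\times[0,1].$$
We regard $\mathcal U$ as a subset of $\mathbb R^N$, where $N=(M+1)^2+M+2$.

Each pair $(h,m)$ divides its visits into *epochs*, of lengths $n_1=H$ and $n_{l+1}=\lfloor(1+1/H)n_l\rfloor$. For a confidence level $\delta$, define
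$$\iota=\log\frac{8HMK}{\delta},\quad\Lambda=5(M+2)^2\iota,\quad L=8000AMH^2,\quad C_0=L(9M\mathcal R+3\Lambda).$$

---

**Algorithm 1: AVF**

Initialize values $v_h(m)=1$ and widths $\omega_h(m)=1$ for $h\le H$. Set $v_{H+1}=\omega_{H+1}=0$.

When $(h,m)$ begins an epoch of length $n$, give it fresh copies of the oracle: an *anchor* with range $2$, and copies $0,\dots,M$ with range $2L$. Set its local variables to $u=(W,c,\lambda)=0$, $\Sigma=I_N$ and $E=C_0+20n\zeta^2$.

At stage $h$, in a state $s$ with $\phi_h(s)=m$, use the variables of $(h,m)$ as follows.

1. Let $w=(1,v_{h+1})$. For each action $a$, obtain the anchor's prediction $\hat f(a)$ and the predictions $f_0(a),\dots,f_M(a)$ of the other copies at $(s,a)$. Compute
$$\hat y(a)\in\arg\min_{y'\in\mathcal Y}\Big\{\tfrac12y'^\top Wy'+\sum_j\big(\lambda w_j-c_jf_j(a)\big)y'_j\Big\},\qquad q(a)=w\cdot\hat y(a).$$
2. Let $\hat a$ maximize $q$, and let $\gamma=\sqrt{An/E}$. Give each $a\ne\hat a$ probability $p(a)=1/\big(A+\gamma(q(\hat a)-q(a))\big)$, and give $\hat a$ the rest.
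3. Take an action $a\sim p$. Observe $y=(r,\mathbf e_{m'})$ and set $z=w\cdot y$.
4. Give the anchor the label $z$. Give copy $j$ the label $\hat f(a)+L\big(y_j-\hat y_j(a)\big)$.
5. Define $g\in\mathbb R^N$ by
$$g\cdot(W',c',\lambda')=\sum_j\big((W'\hat y(a))_j+\lambda'w_j-c'_jf_j(a)\big)\big(\hat y_j(a)-y_j\big).$$
Set $\Sigma\leftarrow\Sigma+gg^\top$. Replace $u$ by the projection of $u+9\Sigma^{-1}g$ onto $\mathcal U$ in the norm $\|\cdot\|_\Sigma$.
6. Set $E\leftarrow E+\omega_{h+1}(m')^2/(100AH^2)$.
7. If this is visit $n$ of the epoch, let $\bar z$ and $\bar\omega$ be the epoch averages of the recorded $z$ and $\omega_{h+1}(m')$. Set
$$b=5\sqrt{AE/n},\qquad v_h(m)\leftarrow\min\{1,\bar z+b\},\qquad\omega_h(m)\leftarrow\min\{1,\bar\omega+2b\}.$$

---

Step 7 is an optimistic averaging update, and the width records how far the value might exceed $v_h^*(m)$. Steps 1–6 choose actions well enough for this average to remain optimistic. In Step 4, copy $j$ searches near the anchor for a function that correlates with the forecast's error in coordinate $j$. Step 5 adjusts later forecasts to remove such correlations.

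Each period uses $A(M+2)$ oracle predictions, $M+2$ oracle updates, and $A+1$ convex programs in $O(M^2)$ variables. We treat these programs as solved exactly. Solving them to inverse-polynomial accuracy would only add a constant to the bound in Lemma 1.

## 4 Main Results

The theorems are stated in the original units.

**Theorem 1.** *Suppose that $(\phi,\mathcal F)$ is an $\epsilon$-error representation and that AVF uses an online regression oracle with regret $\mathcal R$. There is an absolute constant $C$ such that, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le C\,A\sqrt{H^7M^3(\mathcal R+M\iota)K\iota}+C\sqrt A\,\epsilon HK.$$

Standard forecasters [5] give the following instances when $\epsilon=0$. The table suppresses polynomial factors in $H,M,A$ and logarithms of $K/\delta$, and takes features and coefficient norms to be bounded.

| Class $\mathcal F$ | $\mathcal R$ | Regret | Oracle time |
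|---|---|---|---|
| Finite | $\log\lvert\mathcal F\rvert$ | $\sqrt{K\log\lvert\mathcal F\rvert}$ | $O(\lvert\mathcal F\rvert)$ |
| Linear in $d$ features | $d$ | $\sqrt{dK}$ | $\mathrm{poly}(d)$ |
| $\ell_1$-ball over $d$ features | $\sqrt{K\log d}$ | $K^{3/4}(\log d)^{1/4}$ | $O(d)$ |

Large action sets are also allowed if each $f\in\mathcal F$ has the form $\theta_f(s)\cdot x(s,a)$, with known features $x(s,a)\in\mathbb R^d$. After a change to Step 2, Theorem 1 then holds with $d+M+1$ in place of $A$ (Remark 1 in Appendix A). Thus linear $Q^*$, which by itself is exponentially hard [28], is learnable in polynomial time once $V^*$ is aggregated. The regret does not depend on the number of actions.

The setting includes that of [6] when its aggregate states have the form (cell of the state, action). In that case the bound in [6] has better polynomial factors. We do not cover arbitrary partitions of state-action pairs. Like the algorithm in [6], AVF takes $\epsilon$ as an input.

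Some classes admit batch regression but no good online method. A *least-squares oracle* returns a member of $\mathcal F$ that minimizes the squared error on a given finite data set with real labels.

**Theorem 2.** *Suppose that $(\phi,\mathcal F)$ is an $\epsilon$-error representation and that $\mathcal F$ has pseudo-dimension $d$. For $\alpha,\delta\in(0,1)$, there is an algorithm that, with probability at least $1-\delta$, outputs a deterministic policy $\pi$ with*
$$V_1^*(s_1)-V_1^\pi(s_1)\le\alpha+5\sqrt A\,\epsilon H.$$
*Its numbers of episodes, least-squares calls and other operations are polynomial in $H,M,A,d,1/\alpha$ and $\log(1/\delta)$.*

We have not optimized the polynomial factors, but the form of Theorem 1 cannot be improved. Regret of order $\sqrt{K\log|\mathcal F|}$ is unavoidable already for contextual bandits [2]. The next result shows that polynomial dependence on $M$ is necessary even when $\mathcal R=O(\log M)$.

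**Theorem 3.** *Let $M=2^{H-1}$ and $K\ge2M$. There is a family of two-action MDPs with a common $0$-error representation, having $M$ cells and $|\mathcal F|=2M$, on which every algorithm has worst-case expected regret $\Omega(\sqrt{MK})$.*

*Proof.* Take a complete binary tree with $H$ levels, and give each state its own cell. Only the $2M$ state-action pairs at the last level yield rewards, which are Bernoulli. One has mean $1/2+\eta$ and the others have mean $1/2$. Let $\mathcal F$ consist of the $2M$ possible functions $Q^*$. Each episode is one pull of a $2M$-armed bandit. For a suitable $\eta$ of order $\sqrt{M/K}$, this family forces regret $\Omega(\sqrt{MK})$ [3, Section 5]. ∎

## 5 Proof Outline of Theorem 1

We describe the argument for $\epsilon=0$. Appendix A gives the full proof, and Appendix B proves Theorem 2.

### 5.1 Optimism

Fix an epoch of $(h,m)$. Let $w^*=(1,v_{h+1}^*)$ and
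$$\Delta(a)=w^*\cdot\hat y(a)-Q_h^*(s,a).$$
Suppose that $v_{h+1}\ge v_{h+1}^*$. Forecasts have nonnegative coordinates, so
$$q(a)\ge w^*\cdot\hat y(a)=Q_h^*(s,a)+\Delta(a)$$
for every action, including those never tried. The rule in Step 2 converts a bound on $\sum\Delta^2$ over the actions taken into a lower bound on the average of $q$. Calibration transfers this bound to $\bar z$.

To bound $\sum\Delta^2$, we use the Bellman equation, which gives
$$\Delta^2=\mathbb E\big[(w^*\cdot\hat y-Q_h^*)\;w^*\cdot(\hat y-y)\,\big|\,s,a\big].$$
The sum of these terms is small if each coordinate of $\hat y-y$ is nearly uncorrelated with the members of $\mathcal F$ and with the coordinates of $\hat y$. Both conditions can be enforced without knowing $w^*$.

Enforcing them uniformly over $\mathcal F$ would leave an error of order $\sqrt n$, which is too large for $\sqrt K$ regret. Step 4 enforces them most strictly near the anchor, whose error is controlled by the widths at the next stage. We obtain
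$$\sum\Delta^2\le C_0+\frac1{100AH^2}\sum\omega_{h+1}(m')^2.$$
Plain regression on the labels $z$ gives such a bound with a constant in place of $1/(100AH^2)$. The resulting error bound would grow by a constant factor at every stage.

### 5.2 Upper Bound for On-Policy Errors

Let $G_h$ be the sum over episodes of the squared width of the cell visited at stage $h$. The small coefficient above and the slow growth of the epochs give
$$\sqrt{G_h}\le(1+1/H)^{3/2}\sqrt{G_{h+1}}+\tilde O\big(\sqrt{AMHC_0}\big).$$
Over $H$ stages, the multiplicative factors compound only to a constant.

### 5.3 Concluding the Proof

Summing the updates in Step 7 over epochs and stages makes the values telescope. What remains is the total bonus, together with a fraction $1/H$ of the on-policy errors. The Cauchy–Schwarz inequality bounds both in terms of the $G_h$.

## Appendix A. Proof of Theorem 1

We now allow any $\zeta\ge0$. Fix an epoch of $(h,m)$ with length $n$, index its visits by $i$, and put $w^*=(1,v_{h+1}^*)$. We use the following notation.

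- $s_i,a_i,y_i,z_i,w_i,p_i,q_i,g_i,\gamma_i$ are the quantities of visit $i$, and $u_i$ is the parameter used in its Step 1.
- $\hat y_i,\hat f_i,f_{ij}$ are the forecast and predictions for the action taken, and $f_i^*=f_h^*(s_i,a_i)$.
- $\omega'_i$ is the width recorded in Step 6.
- $\Delta_i(a)=w^*\cdot\hat y_i(a)-f_h^*(s_i,a)$, and $\Delta_i=\Delta_i(a_i)$.
- $d_i=f_i^*-\hat f_i$ is the anchor's error.
- $\xi_i=w^*\cdot y_i-f_i^*$ is the Bellman residual of the true representation.

After $t$ visits, the variable $E$ equals
$$E_t=C_0+20n\zeta^2+\frac1{100AH^2}\sum_{i\le t}\omega_i'^2.$$
Until the end of Section A.1, sums over $i$ run from $1$ to an arbitrary $t\le\min\{n,K\}$. For $y,y'\in\mathcal Y$ and $w\in[0,1]^{M+1}$, we have
$$w\cdot y\in[0,2],\qquad\|y\|_2^2\le\|y\|_1\le2,\qquad\|y-y'\|_2^2\le\|y-y'\|_1\le3.$$

**The good event.** Let $X_i$ have conditional mean $\mu_i$ and lie in a predictable interval of length $2$, and let $x_i$ be predictable. By Hoeffding's lemma and Ville's inequality, for fixed $\theta>0$, with probability at least $1-e^{-\iota}$,
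$$\sum_ix_i(X_i-\mu_i)\le\frac\theta2\sum_ix_i^2+\frac\iota\theta\qquad\text{for all }t.\tag{3}$$

By (1) and (2), the mean of $\xi_i$ given the past and $(s_i,a_i)$ is at most $2\zeta$ in absolute value. Take $\theta=1/4$ and use $2\zeta|x|\le x^2/8+8\zeta^2$. For each of the choices $x_i=\Delta_i$ and $x_i=-d_i$, we obtain
$$\sum_ix_i\xi_i\le\frac14\sum_ix_i^2+8n\zeta^2+4\iota.\tag{4}$$

Taking $x_i=\pm1$ and $\theta=\sqrt{2\iota/n}$ gives
$$\Big|\sum_i\big(V_h^*(s_i)-v_h^*(m)\big)\Big|\le n\zeta+\sqrt{2n\iota},\tag{5}$$
$$\sum_i\big(w^*\cdot y_i-V_h^*(s_i)\big)\le n\zeta+\sqrt{2n\iota},\tag{6}$$
$$\sum_i\big(\mathbb E_{a\sim p_i}q_i(a)-q_i(a_i)\big)\le\sqrt{2n\iota}.\tag{7}$$
For (5) with $h\ge2$, we condition on the history through the preceding action and on the current cell, and apply (2). This information determines whether the visit belongs to the epoch. For $h=1$, (5) is deterministic. For (6), we use $\mathbb E[w^*\cdot y_i\mid s_i,a_i]\le Q_h^*(s_i,a_i)+\zeta\le V_h^*(s_i)+\zeta$.

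Since $\Delta_i(a)^2\le4$ and $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_i\big(\mathbb E_{a\sim p_i}\Delta_i(a)^2/8-\Delta_i^2/4\big)$ is a supermartingale. Hence, with probability at least $1-e^{-\iota}$, for all $t$,
$$\sum_i\mathbb E_{a\sim p_i}\Delta_i(a)^2\le2\sum_i\Delta_i^2+8\iota.\tag{8}$$

Finally, the action rule at each stage depends only on variables that have not changed since the episode began. So $\pi_k$ is determined before episode $k$, and (3) gives
$$\sum_{k=1}^K\Big(\sum_{h=1}^Hr_h^k-V_1^{\pi_k}(s_1)\Big)\le\sqrt{2K\iota}.\tag{9}$$

There are at most $HMK$ possible epochs, with seven one-sided inequalities each. With probability at least $1-(7HMK+1)e^{-\iota}\ge1-\delta$, inequalities (4)–(8) therefore hold for every epoch and every $t$, and (9) holds as well. We work on this event.

### A.1 Optimism

The first lemma is a deterministic calibration property of the forecasts.

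**Lemma 1.** *For every $u\in\mathcal U$,*
$$\sum_ig_i\cdot u\le\frac19\sum_i(g_i\cdot u)^2+\Lambda.$$

*Proof.* The number $g_i\cdot u_i$ is the inner product of $\hat y_i-y_i$ with the gradient of the objective in Step 1 at its minimizer $\hat y_i$. Since $y_i\in\mathcal Y$, it is nonpositive. Each coordinate of that gradient has absolute value at most $3$. Therefore $\ell_i:=-g_i\cdot u_i$ lies in $[0,9]$.

Let $\Sigma_i=I+\sum_{i'\le i}g_{i'}g_{i'}^\top$ and $x_i=g_i\cdot u$. Projection is nonexpansive, so
$$\|u_{i+1}-u\|_{\Sigma_i}^2\le\|u_i-u\|_{\Sigma_{i-1}}^2+(x_i+\ell_i)^2-18(x_i+\ell_i)+81\,g_i^\top\Sigma_i^{-1}g_i.$$
The three blocks of $g_i$ have squared norms at most $6$, $3$ and $4$, and $N\ge7$. Thus
$$\sum_ig_i^\top\Sigma_i^{-1}g_i\le\log\det\Sigma_t\le N\log(1+13t/N)\le N\iota.$$
Moreover,
$$18(x_i+\ell_i)-(x_i+\ell_i)^2\ge18x_i-2x_i^2+2\ell_i(9-\ell_i)\ge18x_i-2x_i^2.$$
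Summing, with $\|u_1-u\|^2\le N$, gives $\sum_i(18x_i-2x_i^2)\le N+81N\iota\le18\Lambda$. ∎

Apply the lemma to $u=(0,0,\sqrt{\Lambda/n})$ if $\Lambda\le n$, and use $|q_i(a_i)-z_i|\le2$ otherwise. In both cases,
$$\sum_i\big(q_i(a_i)-z_i\big)\le2\sqrt{n\Lambda}.\tag{10}$$

Call the tables at stage $h$ *valid* if $0\le v_h-v_h^*\le\omega_h$ in every cell.

**Lemma 2.** *If the tables at stage $h+1$ are valid at the first $t$ visits of the epoch, then $\sum_i\Delta_i^2\le E_t$.*

*Proof.* We first bound the anchor's error. Validity gives $z_i=f_i^*+\xi_i+o_i$ with $0\le o_i\le\omega'_i$. The anchor's regret bound then reads
$$\sum_i\big(d_i^2+2d_i(\xi_i+o_i)\big)\le4\mathcal R.$$
Using (4) with $x_i=-d_i$, together with $2|d_i|o_i\le d_i^2/4+4\omega_i'^2$, we get
$$\sum_id_i^2\le16\mathcal R+64n\zeta^2+32\iota+16\sum_i\omega_i'^2.\tag{11}$$

Next, put $e_i=y_i-\hat y_i$ and $\kappa_{ij}=f_{ij}-\hat f_i$. The regret bound of copy $j$ is
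$$\sum_i\big[(\kappa_{ij}-Le_{ij})^2-(d_i-Le_{ij})^2\big]\le4L^2\mathcal R.$$
Expanding the squares gives
$$\sum_i(d_i-\kappa_{ij})e_{ij}\le\frac1{2L}\sum_i(d_i^2-\kappa_{ij}^2)+2L\mathcal R.\tag{12}$$

Now let $u^*=(w^*w^{*\top},w^*,0)\in\mathcal U$ and $x_i=g_i\cdot u^*$. Since $w^*\cdot\hat y_i-f_{ij}=\Delta_i+d_i-\kappa_{ij}$,
$$x_i=-(\Delta_i+d_i)\,w^*\cdot e_i+\sum_jw_j^*\kappa_{ij}e_{ij}.\tag{13}$$
We have $|w^*\cdot e_i|\le2$ and $\sum_jw_j^*e_{ij}^2\le3$. By Cauchy–Schwarz,
$$x_i^2\le16\Delta_i^2+16d_i^2+6\sum_jw_j^*\kappa_{ij}^2.$$
Lemma 1, applied to $u=\frac3{4L}u^*$, therefore gives
$$\sum_ix_i\le\frac4{3L}\sum_i(\Delta_i^2+d_i^2)+\frac1{2L}\sum_i\sum_jw_j^*\kappa_{ij}^2+\frac{4L\Lambda}3.\tag{14}$$

Because $w^*\cdot e_i=\xi_i-\Delta_i$, identity (13) can be rearranged as
$$\Delta_i^2=x_i+\Delta_i\xi_i+\sum_jw_j^*(d_i-\kappa_{ij})e_{ij}.$$
Sum over $i$, and bound the three terms by (14), (4) and (12), respectively. The terms in $\kappa_{ij}^2$ cancel. The coefficient of $\sum_i\Delta_i^2$ on the right is $\frac14+\frac4{3L}\le\frac12$. Rearranging yields
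$$\sum_i\Delta_i^2\le\frac{5M}L\sum_id_i^2+8ML\mathcal R+\frac83L\Lambda+16n\zeta^2+8\iota.$$
Substitute (11). Since $5M/L=1/(1600AH^2)$, the right side is at most $E_t$. ∎

**Lemma 3.** *Under the hypothesis of Lemma 2,*
$$\sum_i\big(v_h^*(m)-z_i\big)\le5\sqrt{AnE_t}.$$

*Proof.* Consider one visit and omit its index. Step 2 ensures that $q(\hat a)-\mathbb E_pq\le A/\gamma$. It also ensures that $1/p(a)\le A+\gamma(q(\hat a)-q(a))$ for every $a$, including $\hat a$. Combining these facts with
$$|\Delta(a)|\le\frac1{\gamma p(a)}+\frac\gamma4p(a)\Delta(a)^2$$
gives
$$q(a)+|\Delta(a)|\le\mathbb E_pq+\frac{2A}\gamma+\frac\gamma4\mathbb E_p\Delta^2\qquad\text{for every }a.\tag{15}$$

Let $a^*$ be an optimal action at $s$. Validity gives $w\ge w^*$, and $\hat y(a^*)$ is nonnegative. Hence
$$V_h^*(s)-\zeta\le f_h^*(s,a^*)=w^*\cdot\hat y(a^*)-\Delta(a^*)\le q(a^*)+|\Delta(a^*)|.\tag{16}$$

We next sum the last two terms of (15). Since $\gamma_i=\sqrt{An/E_{i-1}}$, we have $\sum_i2A/\gamma_i\le2\sqrt{AnE_t}$.

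Let $T_i=\sum_{i'\le i}\mathbb E_{a\sim p_{i'}}\Delta_{i'}(a)^2$. By (8) and Lemma 2, $T_i\le2E_i+8\iota\le3E_{i-1}$. The $\gamma_i$ are nonincreasing, so $\sum_i\gamma_i(T_i-T_{i-1})$ is a nonnegative combination of $T_1,\dots,T_t$. With $E_{-1}=0$, it follows that
$$\sum_i\gamma_i(T_i-T_{i-1})\le3\sqrt{An}\sum_i\frac{E_{i-1}-E_{i-2}}{\sqrt{E_{i-1}}}\le6\sqrt{AnE_t}.$$

Combining (15) and (16) with (5), (7) and (10), we obtain
$$\sum_i\big(v_h^*(m)-z_i\big)\le\frac72\sqrt{AnE_t}+2n\zeta+2\sqrt{2n\iota}+2\sqrt{n\Lambda}.$$
Since $E_t\ge20n\zeta^2$ and $E_t\ge24000\Lambda$,
$$2n\zeta+2\sqrt{2n\iota}+2\sqrt{n\Lambda}\le\sqrt{nE_t}.\tag{17}$$
This proves the lemma. ∎

**Lemma 4.** *The tables at every stage are valid at all times.*

*Proof.* They are valid initially, and those at stage $H+1$ never change. Suppose that all tables have been valid up to an execution of Step 7 for $(h,m)$.

Lemma 3 with $t=n$ gives $\bar z+b\ge v_h^*(m)$. In the other direction, $z_i\le w^*\cdot y_i+\omega'_i$. Together with (5), (6) and (17), this gives $\bar z\le v_h^*(m)+\bar\omega+b$. Thus
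$$0\le\bar z+b-v_h^*(m)\le\bar\omega+2b.$$
Truncating the value and the width at $1$ preserves validity, because $v_h^*(m)\in[0,1]$. ∎

**Remark 1.** The proof uses the number of actions only through (15). Suppose that $f_h^*(s,\cdot)$ is linear in known features $x(s,a)\in\mathbb R^d$. Then $\Delta(a)$ is linear in $\chi(a)=(\hat y(a),x(s,a))$.

Following [10], let $p$ maximize $\mathbb E_pq+\gamma^{-1}\log\det\Omega_p$. Here $\Omega_p=\mathbb E_p\chi\chi^\top$ is restricted to the span of the $\chi(a)$. The optimality conditions give
$$q(a)+\gamma^{-1}\|\chi(a)\|^2_{\Omega_p^{-1}}\le\mathbb E_pq+(d+M+1)/\gamma.$$
Also $|\Delta(a)|\le\|\chi(a)\|_{\Omega_p^{-1}}(\mathbb E_p\Delta^2)^{1/2}$. These imply (15) with $d+M+1$ in place of $A$. Theorem 1 follows with the same substitution, made in the algorithm's parameters as well.

### A.2 Upper Bound for On-Policy Errors

If $K<MH$, the normalized regret is at most $K\le\sqrt{MHK}$, and the theorem holds. Assume from now on that $K\ge MH$.

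Fix a stage $h$. Let $e$ range over the epochs, of all cells at this stage, that receive at least one visit. Write $n_e$ for the prescribed length of epoch $e$.

Since $n_{l+1}\ge(1+\frac1{2H})n_l$, each cell has at most $2+3H\log K\le3H\iota$ such epochs. Every epoch after the first is at most twice as long as its completed predecessor, so $\sum_en_e\le MH+2K\le3K$. Consequently,
$$\sum_eA(C_0+20n_e\zeta^2)\le\Xi^2,\qquad\text{where }\ \Xi^2:=A\,(3HM\iota C_0+60K\zeta^2).\tag{18}$$

Let $m_h^k$ be the cell visited at stage $h$ of episode $k$. Let $v_h^k$ and $\omega_h^k$ be the tables at the start of that episode, and define
$$G_h=\sum_{k=1}^K\omega_h^k(m_h^k)^2.$$
The widths recorded in Step 6 at stage $h$ are exactly the numbers $\omega_{h+1}^k(m_{h+1}^k)$. Their squares therefore sum to $G_{h+1}$.

Let $\omega_e^+$ be the width set at the end of a completed epoch $e$. By Step 7 and Cauchy–Schwarz,
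$$\sqrt{n_e}\,\omega_e^+\le\Big(1+\frac1H\Big)\Big(\sum_{i\in e}\omega_i'^2\Big)^{1/2}+10\sqrt{A(C_0+20n_e\zeta^2)}.$$
This width stays in force for at most $(1+1/H)n_e$ visits. At most $MH$ visits occur in first epochs. The triangle inequality in $\ell_2$ and (18) now give
$$\sqrt{G_h}\le\sqrt{MH}+\sqrt{1+\tfrac1H}\,\Big[\big(1+\tfrac1H\big)\sqrt{G_{h+1}}+10\,\Xi\Big]\le\big(1+\tfrac1H\big)^{3/2}\sqrt{G_{h+1}}+15\,\Xi.$$
Since $G_{H+1}=0$, we conclude that
$$\sqrt{G_h}\le15\exp(3/2)\,H\Xi\le68H\Xi\qquad\text{for every }h.\tag{19}$$

Define the total on-policy error $D_h=\sum_k(v_h^k-v_h^*)(m_h^k)$. Lemma 4 and (19) give
$$0\le D_h\le\sqrt{KG_h}\le68H\Xi\sqrt K.\tag{20}$$

### A.3 Concluding the Proof

For each epoch $e$ at stage $h$, complete or not, let $m_e$ be its cell and $E_e$ its last value of $E$. Put
$$Z_e=\sum_{i\in e}\big(z_i-v_h^*(m_e)\big)+5\sqrt{An_eE_e}.$$
Lemmas 3 and 4 show that $Z_e\ge0$. If $e$ is complete, the value set at its end exceeds $v_h^*(m_e)$ by at most $Z_e/n_e$. Counting visits as before,
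$$D_h\le MH+\Big(1+\frac1H\Big)\sum_eZ_e,\qquad\text{so}\qquad\sum_eZ_e\ge D_h-\frac{D_h}H-MH.\tag{21}$$

By the definition of $z_i$,
$$\sum_eZ_e=\sum_k\big[r_h^k+v_{h+1}^*(m_{h+1}^k)-v_h^*(m_h^k)\big]+D_{h+1}+5\sum_e\sqrt{An_eE_e}.\tag{22}$$
By Cauchy–Schwarz, (18) and (19), the last term is at most
$$5\sqrt{3K}\,\Big(\Xi^2+\frac{G_{h+1}}{100H^2}\Big)^{1/2}\le60\,\Xi\sqrt K.$$
Also $MH\le\sqrt{MHK}\le\Xi\sqrt K$. Combining (20), (21) and (22) gives
$$\sum_k\big[v_h^*(m_h^k)-r_h^k-v_{h+1}^*(m_{h+1}^k)\big]\le D_{h+1}-D_h+129\,\Xi\sqrt K.$$

Both sides telescope over $h$. Since $D_{H+1}=0$ and $D_1\ge0$,
$$Kv_1^*(\phi_1(s_1))-\sum_{k,h}r_h^k\le129H\Xi\sqrt K.$$
Using (9) and $V_1^*(s_1)\le v_1^*(\phi_1(s_1))+\zeta$, the normalized regret is at most
$$129H\Xi\sqrt K+K\zeta+\sqrt{2K\iota}\le131H\Xi\sqrt K.$$

Finally, $C_0=O\big(AM^2H^2(\mathcal R+M\iota)\big)$, so
$$\Xi=O\Big(A\sqrt{H^3M^3(\mathcal R+M\iota)\iota}+\zeta\sqrt{AK}\Big).$$
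Multiplying the regret by $H$ and substituting $\zeta=\epsilon/H$ proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We keep the normalized units. At a fixed stage $h$, write $\bar y(s,a)=\mathbb E[y\mid s,a]$.

### B.1 Optimism

**Lemma 5.** *Fix $v\in[0,1]^M$, $w=(1,v)$ and $\beta,\delta'\in(0,1)$. Suppose that we can draw states independently from a distribution $\mu$, act, and observe outcomes. With $\mathrm{poly}(A,M,d,1/\beta,\log(1/\delta'))$ draws and least-squares calls, we can find a deterministic rule $\pi$ and a number $\ell$ such that, with probability at least $1-\delta'$:*

1. *$|\ell-\mathbb E_\mu[w\cdot\bar y(s,\pi(s))]|\le\beta$.*
2. *If $v\ge v_{h+1}^*$, then $\mathbb E_\mu[w\cdot\bar y(s,\pi(s))]\ge\mathbb E_\mu V_h^*-3\sqrt A\,\zeta-\beta$.*

*Proof.* Unmarked expectations are over $s\sim\mu$, a uniform action $a$, and the outcome $y$. Set $\eta=\beta^2/(16A(M+2)^2)$.

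We maintain a forecast function $\hat y:\mathcal S\times\mathcal A\to\mathcal Y$, initially constant, and let $\pi$ be greedy for $w\cdot\hat y$. The *tests* are the members of $\mathcal F$, the $M+1$ coordinates of $\hat y$, and the indicator $\mathbf 1\{a=\pi(s)\}$. All take values in $[0,1]$. For a test $\tau$ and a coordinate $j$, let
$$\rho(\tau,j)=\mathbb E[\tau\,(y_j-\hat y_j)].$$

In each iteration, draw a fresh sample large enough that all empirical correlations are within $\eta$ of the true ones. Uniform convergence for classes of pseudo-dimension $d$ shows that a polynomial sample size suffices.

For each $j$, call the oracle with the labels $(y_j-\hat y_j)/\eta$, and again with their negatives. Each call maximizes the empirical mean of $\pm f\,(y_j-\hat y_j)-\eta f^2/2$ over $\mathcal F$. Checking the remaining tests directly, we find a pair $(\tau,j)$ whose absolute empirical correlation is within $\eta$ of the largest.

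If that absolute correlation is at most $2\eta$, stop. Otherwise let $\sigma$ be the correlation's sign, and replace $\hat y$ by the pointwise Euclidean projection of $\hat y+\sigma\eta\tau\mathbf e_j$ onto $\mathcal Y$. Since $\sigma\rho(\tau,j)\ge\eta$, this lowers $\mathbb E\|y-\hat y\|^2$ by at least $\eta^2$. There are therefore at most $3/\eta^2$ updates. Replaying them evaluates $\hat y$ at any state in polynomial time.

On stopping, $|\rho(\tau,j)|\le4\eta$ for every test and coordinate. The function $\Delta=w^*\cdot\hat y-f_h^*$ is a combination of $M+2$ tests with coefficients in $[-1,1]$. Hence, with $\|\Delta\|^2=\mathbb E\Delta^2$,
$$\|\Delta\|^2=\mathbb E[\Delta\,w^*\cdot(\hat y-y)]+\mathbb E[\Delta\,(w^*\cdot\bar y-f_h^*)]\le4(M+2)^2\eta+2\zeta\|\Delta\|.$$
It follows that $\|\Delta\|\le2\zeta+2(M+2)\sqrt\eta$.

Let $\pi^*$ be an optimal rule at stage $h$. Actions are sampled uniformly, so $\mathbb E_\mu|\Delta(s,\pi^*(s))|\le\sqrt A\|\Delta\|$. If $w\ge w^*$, then
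$$\begin{aligned}
\mathbb E_\mu V_h^*-\zeta-\sqrt A\|\Delta\|&\le\mathbb E_\mu[w^*\cdot\hat y(s,\pi^*(s))]\\
&\le\mathbb E_\mu[w\cdot\hat y(s,\pi(s))]\\
&\le\mathbb E_\mu[w\cdot\bar y(s,\pi(s))]+4A(M+1)\eta.
\end{aligned}$$
The last step uses the indicator test. Our choice of $\eta$ gives the second claim. For the first, let $\ell$ be the average of $w\cdot y$ over fresh draws with actions chosen by $\pi$. ∎

### B.2 Concluding the Proof

Set $\beta=\alpha/(7H^2)$ and $\Gamma=4\sqrt A\,\zeta+2\beta$. Initialize $v_h\equiv1$ for $h\le H$, and $v_{H+1}\equiv0$. The algorithm proceeds in passes. Each pass builds a new policy by doing the following for $h=1,\dots,H$.

1. Follow $\pi_1,\dots,\pi_{h-1}$ to estimate the probability of each cell at stage $h$ within $\beta/M$. Call a cell *frequent* if its estimate is at least $2\beta/M$.
2. For each frequent cell $m$, apply Lemma 5 with $v=v_{h+1}$ and with $\mu$ the law of $s_h$ conditioned on that cell. This defines $\pi_h$ on the cell and gives a number $\ell_m$. Define $\pi_h$ arbitrarily on the other cells.
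3. If some frequent cell has $\ell_m+\Gamma<v_h(m)-\beta$, set $v_h(m)\leftarrow\ell_m+\Gamma$ and begin a new pass.

The algorithm outputs the policy of the first pass that finishes. We analyze it on the event that all estimates and all applications of Lemma 5 succeed.

The tables remain optimistic. For $h\ge2$, each $\mu$ is a mixture of the conditional laws in (2), and for $h=1$ it is concentrated on $s_1$. In both cases $\mathbb E_\mu V_h^*\ge v_h^*(m)-\zeta$. If $v_{h+1}\ge v_{h+1}^*$, Lemma 5 then gives $\ell_m+\Gamma\ge v_h^*(m)$.

Each restart lowers an entry by more than $\beta$, so there are at most $HM/\beta+1$ passes. A frequent cell has probability at least $\beta/M$, so rejection sampling draws from $\mu$ at polynomial cost. A union bound makes the total failure probability at most $\delta$ with polynomial resources.

Consider the last pass, and write $m_h=\phi_h(s_h)$. Every frequent cell satisfies
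$$v_h(m)\le\mathbb E^\pi[r_h+v_{h+1}(m_{h+1})\mid m_h=m]+\Gamma+2\beta.$$
The other cells have total probability at most $3\beta$. Hence
$$\mathbb E^\pi[v_h(m_h)-r_h-v_{h+1}(m_{h+1})]\le\Gamma+5\beta.$$
Summing over $h$ and using $V_1^*(s_1)\le v_1(m_1)+\zeta$ gives
$$V_1^*(s_1)-V_1^\pi(s_1)\le5H\sqrt A\,\zeta+7H\beta.$$
Multiplying by $H$ yields the bound $5\sqrt A\,\epsilon H+\alpha$. ∎
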